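\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mbr}{\mathcal{M}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\dir}{\mathsf{dir}}
\newcommand{\all}{\mathsf{All}}
\newcommand{\rng}{\mathsf{Ring}}

\begin{document}

\begin{frontmatter}

\title{Cardinal Directions between Extended Objects:\\ A Short Proof of the Hardness Result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cardinal direction calculus (CDC) of Goyal and Egenhofer describes where one connected plane region lies relative to another. Liu and Li proved, by a reduction from 3-SAT, that it is NP-hard to decide whether a \textit{possibly incomplete} network of basic CDC constraints is consistent. This paper gives a much shorter proof. A rectangle can stick out of another on four sides, and these sides serve as the colours in a reduction from graph 4-colourability. The network has three variables per vertex and uses only two basic relations. The same proof covers possibly disconnected regions.
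\end{abstract}

\end{frontmatter}

\section{Introduction}

Directions between extended objects depend on their shapes as well as on their positions. The \textit{cardinal direction calculus} (CDC), introduced by Goyal and Egenhofer \cite{GoyalE97} and formalized by Skiadopoulos and Koubarakis \cite{SkiadopoulosK04}, takes both into account. The minimum bounding rectangle (mbr) of a reference region cuts the plane into nine tiles, and a \textit{basic} relation lists the tiles that a second region occupies.

The consistency problem asks whether a given network of such constraints can be realized by regions. Liu et al.\ \cite{Liu+2010} solved it in cubic time for \textit{complete} basic networks, which prescribe a basic relation for every ordered pair of variables. They also showed that it is NP-complete when unions of basic relations are admitted. Liu and Li \cite{LiuL11} then proved that merely leaving some pairs unconstrained makes the problem NP-hard, both in the CDC and in its variant CDC$_d$ for possibly disconnected regions. The hardness of the corresponding problem in three dimensions was later derived from this result \cite{IzmirliogluE20}.

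The only earlier proof known to us is the reduction from 3-SAT in \cite{LiuL11}.\footnote{Our description of this proof, and the numbering of its statements, follow the arXiv version.} It first builds networks for four Rectangle Algebra relations, a parallel relation and an upper left corner relation. A truth value is encoded by two dual regions together with three frames. The frames are aligned with reference regions, and a clause is tested by asking for a gap in a chain of seven regions. For $n$ propositional variables and $m$ clauses this takes $14n+7m+4$ spatial variables and eleven basic relations.

We prove the same theorem by a reduction from graph 4-colourability. Each vertex $i$ has two regions $u_i$ and $v_i$, and a third region $w_i$ forces the mbr of $u_i$ to stick out of the mbr of $v_i$. It may do so to the east, north, west or south, and we read this side as the colour of $i$. For every neighbour $j$ of $i$, the mbr of $u_j$ must lie inside the mbr of $v_i$. Adjacent vertices then cannot use the same side, since each of $u_i,u_j$ would reach farther in that direction than the other. This is the whole construction. It needs two basic relations, and no frames, alignment or clause gadgets. Its solutions can be assembled from the rotations of one picture, which does not depend on the graph.

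Two ingredients come from earlier work. The way $w_i$ witnesses non-containment, by meeting one mbr and avoiding another, appears inside Liu and Li's network for the upper left corner relation \cite[Proposition~1]{LiuL11}. The colouring argument comes from the dimension theory of partial orders. Containment of rectangles is a coordinatewise order on four coordinates (cf.\ \cite{GolumbicS89}), and the cycle of inequalities in Lemma~\ref{lem:sound} is the usual reason why the adjacency poset of a graph has dimension at least its chromatic number (see \cite{FelsnerT00} and \cite[Observation~1]{Witkowski20}). Graph colouring was used to prove hardness results for dimension by Yannakakis \cite{Yannakakis82} and by Chalermsook et al.\ \cite{ChalermsookLN13}. Our contribution is to combine these ingredients into a direct reduction to the CDC. Both are proved below, so the hardness proof assumes only that graph 3-colourability is NP-hard.

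Section~2 recalls the calculus, and Section~3 relates two of its basic relations to containment of mbrs. Section~4 gives the reduction and the main theorem. Section~5 treats CDC$_d$, and Section~6 concludes.

\section{Cardinal Direction Calculus: Definitions and Notation}

We use the definitions of \cite{LiuL11}. A \textit{region} is a nonempty bounded subset $a$ of the plane that equals the closure of its interior $a^\circ$. It is \textit{connected} if $a^\circ$ is connected; holes are permitted. The \textit{mbr} of $a$ is the smallest axis-parallel rectangle containing $a$, written
\[
\mbr(a)=[x^-(a),x^+(a)]\times[y^-(a),y^+(a)].
\]
The lines through the sides of $\mbr(b)$ divide the plane into nine closed \textit{tiles} $\chi(b)$, named by their compass positions
\[
\chi\in T=\{NW,N,NE,W,O,E,SW,S,SE\}.
\]
The central tile is $O(b)=\mbr(b)$.

\begin{dfn}[basic relations]
For regions $a$ and $b$, let
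\[
\dir(a,b)=\{\chi\in T: a^\circ\cap\chi(b)\neq\varnothing\}.
\]
We write $a\ \delta\ b$ if $\dir(a,b)=\delta$. A set $\delta\subseteq T$ is a \textit{basic CDC relation} if $a\ \delta\ b$ holds for some connected regions $a,b$.
\end{dfn}

A \textit{possibly incomplete basic CDC network} is a finite set of constraints $u\ \delta\ v$, where $u,v$ are variables and $\delta$ is a basic CDC relation, with at most one constraint for each ordered pair $(u,v)$. The remaining pairs carry the universal relation. A \textit{solution} assigns connected regions to the variables so that every constraint holds, and the network is \textit{consistent} if it has a solution. Omitting the requirement of connectedness throughout gives the calculus CDC$_d$ \cite{SkiadopoulosK05,Liu+2010}.

\section{Express Containment and Non-Containment in the CDC}

The reduction uses the two relations
\[
\all=T \qquad\text{and}\qquad \rng=T\setminus\{O\}.
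\]
Both are basic CDC relations; connected instances appear in Example~\ref{ex:vertex}.

\begin{prop}\label{prop:contain}
Let $a,b,c$ be regions.
\begin{itemize}
\item[(i)] If $a\ \all\ b$, then $\mbr(b)\subseteq\mbr(a)$.
\item[(ii)] If $\mbr(b)\subseteq a^\circ$, then $a\ \all\ b$.
\item[(iii)] If $c\ \all\ a$ and $c\ \rng\ b$, then $\mbr(a)\not\subseteq\mbr(b)$.
\end{itemize}
\end{prop}
\begin{proof}
(i) The region $a$ has a point in $SW(b)$ and a point in $NE(b)$. An axis-parallel rectangle containing both points contains $\mbr(b)$.

(ii) Every tile of $b$ contains a corner of $\mbr(b)$, and so meets $a^\circ$.

(iii) The set $c^\circ$ meets $O(a)=\mbr(a)$ and misses $O(b)=\mbr(b)$.
\end{proof}

We measure how far a region $a$ reaches to the east, north, west and south by
\[
e_1(a)=x^+(a),\quad e_2(a)=y^+(a),\quad e_3(a)=-x^-(a),\quad e_4(a)=-y^-(a).
\]
In this notation,
\begin{equation}\label{eq:sides}
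\mbr(a)\subseteq\mbr(b)\iff e_k(a)\leq e_k(b)\ \text{ for } k=1,2,3,4.
\end{equation}

\section{Consistency Checking of Incomplete Basic CDC Networks}

Let $G$ be a finite simple graph. A \textit{4-colouring} of $G$ gives each vertex a colour in $\{1,2,3,4\}$ so that adjacent vertices have different colours. Deciding whether one exists is NP-hard. Indeed, 3-colourability is NP-hard \cite{GareyJS76}, and a graph is 3-colourable if and only if adding a vertex adjacent to all others yields a 4-colourable graph.

\subsection{CDC Constraints Related to Vertices}

\begin{dfn}
For each vertex $i$ of $G$, take three new variables $u_i,v_i,w_i$ and put
\begin{equation}\label{eq:vertex}
\net_i=\{\,w_i\ \all\ u_i,\ \ w_i\ \rng\ v_i\,\}.
\end{equation}
\end{dfn}

The next example supplies one solution of $\net_i$ for each colour.

\begin{example}\label{ex:vertex}
Consider two rectangles and a square with a rectangular hole (Figure~\ref{fig:model}):
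\[
a_1=[3,4]\times[-1,1],\qquad b_1=[-5,2]\times[-5,5],\qquad c_1=[-6,6]^2\setminus b_1^\circ .
\]
All three are connected regions. The interior $c_1^\circ=(-6,6)^2\setminus b_1$ contains $a_1$, so $c_1\ \all\ a_1$ by Proposition~\ref{prop:contain}(ii). It misses $b_1$ and, since $b_1\subseteq(-6,6)^2$, meets the other eight tiles of $b_1$. Hence $c_1\ \rng\ b_1$.

For $k=2,3,4$, obtain $a_k,b_k,c_k$ from $a_1,b_1,c_1$ by $k-1$ anticlockwise quarter turns about the origin. A quarter turn takes central tiles to central tiles and outer tiles to outer tiles, so it preserves $\all$ and $\rng$. Thus $(u_i,v_i,w_i)=(a_k,b_k,c_k)$ is a solution of $\net_i$ for each $k$.
\end{example}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.48]
\filldraw[fill=gray!20] (-6,-6) rectangle (6,6);
\filldraw[fill=white,thick] (-5,-5) rectangle (2,5);
\filldraw[fill=gray!70,thick] (3,-1) rectangle (4,1);
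\draw[dashed] (-1,3) rectangle (1,4);
\draw[dashed] (-4,-1) rectangle (-3,1);
\draw[dashed] (-1,-4) rectangle (1,-3);
\node at (4.8,0) {$a_1$};
\node at (0,2.3) {$a_2$};
\node at (-2.2,0) {$a_3$};
\node at (0,-2.3) {$a_4$};
\node at (-3.9,3.9) {$b_1$};
\node at (4.2,4.2) {$c_1$};
\end{tikzpicture}
\caption{The regions for colour 1. The rectangle $a_1$ lies in the shaded region $c_1$, whose hole is $b_1$. The other three rotations of $a_1$ (dashed) lie in the interior of $b_1$.}
\label{fig:model}
\end{figure}

\subsection{CDC Constraints Related to Edges}

\begin{dfn}
The network $\net_G$ consists of the constraints in $\net_i$ for every vertex $i$, together with
\begin{equation}\label{eq:edge}
v_i\ \all\ u_j,\qquad v_j\ \all\ u_i\qquad\text{for every edge $\{i,j\}$ of $G$.}
\end{equation}
\end{dfn}

We first read a colouring from a solution.

\begin{lemma}\label{lem:sound}
If $\net_G$ is satisfied by regions, connected or not, then $G$ is 4-colourable.
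\end{lemma}
\begin{proof}
Denote each region by the name of its variable. For each vertex $i$, Eq.~\ref{eq:vertex} and Proposition~\ref{prop:contain}(iii) give $\mbr(u_i)\not\subseteq\mbr(v_i)$. By Eq.~\ref{eq:sides} there is a $k$ with $e_k(v_i)<e_k(u_i)$. Choose one such $k$ as the colour of $i$.

For an edge $\{i,j\}$, Eq.~\ref{eq:edge} and Proposition~\ref{prop:contain}(i) give $\mbr(u_i)\subseteq\mbr(v_j)$ and $\mbr(u_j)\subseteq\mbr(v_i)$. If $i$ and $j$ had the same colour $k$, we would obtain
\[
e_k(v_i)<e_k(u_i)\leq e_k(v_j)<e_k(u_j)\leq e_k(v_i),
\]
which is impossible.
\end{proof}

Conversely, a colouring tells us which rotation to use at each vertex.

\begin{lemma}\label{lem:complete}
If $G$ is 4-colourable, then $\net_G$ is satisfied by connected regions.
\end{lemma}
\begin{proof}
Fix a 4-colouring, and set $(u_i,v_i,w_i)=(a_k,b_k,c_k)$ whenever $i$ has colour $k$. By Example~\ref{ex:vertex}, this satisfies every $\net_i$. The rectangles
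\begin{gather*}
a_2=[-1,1]\times[3,4],\qquad a_3=[-4,-3]\times[-1,1],\\
a_4=[-1,1]\times[-4,-3]
\end{gather*}
lie in $b_1^\circ=(-5,2)\times(-5,5)$. By rotation, $a_l\subseteq b_k^\circ$ whenever $l\neq k$, and then $b_k\ \all\ a_l$ by Proposition~\ref{prop:contain}(ii). Adjacent vertices have different colours, so the constraints in Eq.~\ref{eq:edge} hold too.
\end{proof}

The theorem of Liu and Li \cite[Theorem~1]{LiuL11} follows, with an added restriction on the relations used.

\begin{thm}\label{thm:main}
The consistency problem for possibly incomplete basic CDC networks is NP-hard, even if every specified constraint is $\all$ or $\rng$.
\end{thm}
\begin{proof}
If $G$ has $n$ vertices and $m$ edges, then $\net_G$ has $3n$ variables and $2n+2m$ basic constraints, no two on the same pair. It can be written down in polynomial time. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it is consistent exactly when $G$ is 4-colourable.
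\end{proof}

Membership in NP is obtained as in \cite{LiuL11}. A network is consistent if and only if it extends to a consistent complete basic network. Such an extension can be guessed, and its consistency can be decided in cubic time \cite{Liu+2010}.

\begin{coro}
The consistency problem for possibly incomplete basic CDC networks is NP-complete.
\end{coro}

\section{The Reduction Applied to CDC$_d$}

Lemma~\ref{lem:sound} accepts arbitrary regions, and the connected regions of Lemma~\ref{lem:complete} are admissible in CDC$_d$. So $\net_G$ is consistent in CDC$_d$ if and only if $G$ is 4-colourable. This proves the second hardness theorem of \cite{LiuL11}, again with two relations.

\begin{thm}\label{thm:cdcd}
The consistency problem for possibly incomplete basic CDC$_d$ networks is NP-hard, even if every specified constraint is $\all$ or $\rng$.
\end{thm}

\begin{remark}
The hole in $c_1$ can be avoided. Removing $[-6,-5]\times(-1,1)$ from $c_1$ leaves a simple polygon whose interior still contains $a_1$ and misses $b_1$. The only outer tile of $b_1$ affected is $W(b_1)$, where the interior point $(-5.5,3)$ remains. With this polygon in place of $c_1$, the same proof gives NP-hardness when all regions must be homeomorphic to a closed disk.
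\end{remark}

\section{Conclusion}

We have reproved the NP-hardness of consistency checking for possibly incomplete basic networks in the CDC and in CDC$_d$, by one short reduction from graph 4-colourability. The proof isolates a source of the hardness. Two basic constraints on an auxiliary region force one mbr to stick out of another without saying on which side. A complete network would also prescribe the relation between the two regions, and so reveal the side. An incomplete network can leave this four-way choice open, and containment constraints then suffice to turn the choices into a colouring problem.

\end{document}
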